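# On the Existence of Differentiable Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact penalty function of the Di Pillo–Grippo type has the same stationary points as the Lagrangian and turns its saddle points of index $m$ into minima. We determine when this can be done, continuously in the data, for all smooth functions whose Hessians lie in a given connected set. A penalty that is twice differentiable and satisfies a local error bound exists if and only if an $m$-dimensional subspace of negative curvature can be chosen continuously on the set. It can then be taken in the Di Pillo–Grippo form, with one auxiliary variable. For open sets invariant under rotations, we treat arbitrary continuously differentiable merit functions. One exists if and only if the $m$th and $(m+1)$th eigenvalues never meet; the obstruction is the Hopf map. One given by a formula in the derivatives at the current point, without auxiliary variables, exists if and only if a fixed number separates these eigenvalues.

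**Key Words.** Constrained optimization, differentiable exact penalty functions, augmented Lagrangian functions, saddle points, merit functions, topological obstructions.

## 1. Introduction

A constrained problem can often be replaced by a single unconstrained minimization of a differentiable function. Consider

$$\min f(x),\qquad\text{subject to}\quad g(x)=0,$$

where $f:R^n\to R$ and $g:R^n\to R^m$. Let $L(z)=f(x)+\lambda^Tg(x)$, with $z=(x,\lambda)$. Since $g=\nabla_\lambda L$, the functions of Di Pillo and Grippo (Ref. 1) have the form

$$V=L+\|M\nabla L\|^2, \tag{1}$$

where the matrix $M$ may depend on the point. Vinante and Pintos (Ref. 2) chose a constant matrix,

$$V=L+\alpha\|\nabla_xL\|^2+(1/\epsilon)\|\nabla_\lambda L\|^2, \tag{2}$$

and treated inequality constraints through squared slack variables. After a rescaling of $\lambda$, their matrix is a multiple of the identity.

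A regular solution satisfying the second-order sufficient conditions is a saddle point of $L$ with $m$ negative Hessian eigenvalues. Thus, (1) and (2) turn saddle points into minima without creating new stationary points. Behind the choice of $M$, $\alpha$, $\epsilon$ lie two questions. For which problems is such a transformation possible at all? Can another construction succeed where (1) or (2) fails?

Earlier work analyzes particular functions or methods. Ref. 3 improves the exactness properties of (1), and Ref. 4 characterizes the global exactness of a given penalty function on a given problem. Saddle point problems have been treated under strong concavity in one block (Ref. 5), dominant coupling (Ref. 6), and uniform nonsingularity of the Hessian (Ref. 7). A fixed spectral gap also underlies the saddle point reduction of Amann (Ref. 8). For the computation of transition states, Ref. 9 uses a merit function that changes at each iteration. Levitt and Ortner (Ref. 10), whose work is the closest to our negative results, show that the dimer and gentlest ascent dynamics can be trapped near points where two eigenvalues meet.

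We consider all smooth functions $L$ whose Hessians lie in a connected set $\mathcal H$, and all rules $L\mapsto V$ that are continuous on quadratic functions. Auxiliary variables are allowed. The terms below are defined in Section 2.

(i) For any $\mathcal H$, a regular penalty rule exists if and only if one can choose, continuously in $H\in\mathcal H$, an $m$-dimensional subspace on which $H$ is negative definite. In that case, (1) with one auxiliary variable is such a rule (Section 3).

(ii) For $\mathcal H$ open and invariant under rotations, an exact rule of any kind exists if and only if the $m$th and $(m+1)$th eigenvalues never meet (Section 4). The negative part covers envelopes, nonlocal constructions, and functions with degenerate minima.

(iii) Suppose that $\mathcal H$ is open, and that $V$ is a formula in derivatives of any finite order at the current point, with auxiliary variables absent or confined. If some such formula is a regular penalty rule, then (1) is exact with a constant $M$. If $\mathcal H$ is invariant and any such formula is exact, then so is a linear combination of $L$ and $\|\nabla L\|^2$ (Section 5).

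In these senses, the forms studied in Refs. 1 and 2 are universal. We know of no earlier necessary and sufficient conditions of this kind. Section 6 gives applications, including the sharp amount of coupling needed in a nonconvex–nonconcave minimax problem.

Several tools are borrowed. Auxiliary variables that send unwanted stationary points to infinity appear in Ref. 11. Lemma 4.1 adapts the potential well argument of Ref. 12 and the classical flow argument for the degree of an attractor. Stable homotopy was used as an obstruction to feedback stabilization in Ref. 13.

## 2. Exact Differentiable Penalty Functions

Fix integers $0<m<d$. For a symmetric $d\times d$ matrix $H$, let $\mu_1(H)\le\dots\le\mu_d(H)$ be its eigenvalues, and let $\operatorname{ind}H$ be the number of negative ones. An *$m$-saddle* of $L$ is a stationary point whose Hessian is nonsingular and of index $m$.

A *class* is a connected set $\mathcal H$ of symmetric matrices that contains a nonsingular matrix of index $m$. It is *invariant* if $UHU^T\in\mathcal H$ for all $H\in\mathcal H$ and all orthogonal $U$. A function $L\in C^\infty(R^d)$ is *admissible* if $\nabla^2L(z)\in\mathcal H$ for all $z$. Examples are the quadratics

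$$L_{H,c}(z)=\tfrac12z^THz+c^Tz,\qquad H\in\mathcal H,\quad c\in R^d.$$

**Definition 2.1.** An *exact rule* with $q\ge0$ auxiliary variables assigns to each admissible $L$ a $C^1$ function $V_L$ of $\zeta=(z,w)\in R^d\times R^q$, such that:

(E1) the stationary points of $V_L$ are exactly the points $(z,0)$ with $\nabla L(z)=0$;

(E2) if $z$ is an $m$-saddle of $L$, then $(z,0)$ is a local minimum of $V_L$;

(E3) the function $V_{H,c}$ assigned to $L_{H,c}$ has a gradient that is continuous in $(H,c,\zeta)$.

Nothing is assumed about how $V_L$ is computed.

**Definition 2.2.** An exact rule is a *regular penalty rule* if:

(R1) $V_L(z,w)\ge L(z)$, with equality at the stationary points;

(R2) $V_{H,c}(\zeta)$ is $C^2$ in $(c,\zeta)$ near the origin, and its second derivatives at the origin are continuous in $H$;

(R3) for each $H$, there is $\delta>0$ such that, for $(c,\zeta)$ near the origin,

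$$\|\nabla V_{H,c}(\zeta)\|\ge\delta\,(\|\nabla L_{H,c}(z)\|+\|w\|).$$

We denote by $j^\ell L(z)$ the jet formed by the derivatives of $L$ at $z$ of orders $0,\dots,\ell$. Its first entries are written $u=L$, $p=\nabla L$, $H=\nabla^2L$.

**Definition 2.3.** A rule is *pointwise* if

$$V_L(z,w)=\Phi(z,w,j^\ell L(z)),$$

where $\ell\ge2$ and $\Phi$ is $C^1$ for all $z$, all $w$, and all jets with Hessian in an open set containing $\mathcal H$. It is *confined* if, in addition:

(C1) $\Phi\to+\infty$ as $\|w\|\to\infty$, uniformly on compact sets of the other arguments;

(C2) when $p=0$, the only global minimizer of $\Phi$ in $w$ is $w=0$.

A pointwise rule with $q=0$ counts as confined. The following lemma passes from exactness near the stationary points to exactness everywhere.

**Lemma 2.1.** Let $V_0$ be a smooth function of the jet of $L$ such that

$$\nabla V_0=(T+G)\nabla L. \tag{3}$$

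Here, $T$ is a smooth nonsingular matrix function of $H$, and $G$ is a smooth matrix function of a jet that vanishes when $p=0$. With the Frobenius norm, put

$$\tau=1-\|T^{-1}G\|_F^2,\qquad V=V_0+(e^w-\tau)^2,\qquad w\in R. \tag{4}$$

Then, $V$ satisfies (E1) and (E3), and its Hessian at a stationary point is $\operatorname{diag}(TH,2)$.

**Proof.** If $\partial V/\partial w=0$, then $\tau=e^w>0$. Hence, $T+G$ is nonsingular and $\nabla_zV=(T+G)p$. A stationary point therefore has $p=0$, $\tau=1$, $w=0$. Conversely, at $p=0$ we have $\tau=1$ and $\nabla\tau=0$, which gives stationarity at $w=0$ and the stated Hessian. Property (E3) follows from smoothness. □

For a symmetric matrix $N$ depending on $z$, we will use the identity

$$\nabla(\tfrac12p^TNp)=(HN+G_N)p, \tag{5}$$

where the $i$th row of $G_N$ is $\frac12p^T\partial N/\partial z_i$. Note that $G_N=0$ when $p=0$.

## 3. Relation between Exact Penalties and Negative Curvature

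A *negative field* on $\mathcal H$ is a continuous choice of an $m$-dimensional subspace $E(H)$ on which $H$ is negative definite.

**Theorem 3.1.** If a class has a negative field, then it has a pointwise regular penalty rule of the form

$$V=L+\|M(\nabla^2L)\nabla L\|^2+(e^w-\tau)^2, \tag{6}$$

where $M$ has rank $m$ and $\tau$ depends on $j^3L$. At each stationary point, $\nabla^2V$ has the nullity of $\nabla^2L$ and has index $\operatorname{ind}\nabla^2L-m$.

**Proof.** We may assume that $E$ is smooth on a neighborhood of $\mathcal H$. Indeed, average the orthogonal projectors onto the spaces $E(H)$ with a sufficiently fine partition of unity, and take the eigenspace of the $m$ largest eigenvalues of the average. Negative definiteness is preserved, since it is an open condition.

Let the columns of $Z$ be a basis of $E(H)$, and define

$$N=-2Z(Z^THZ)^{-1}Z^T,\qquad M=(N/2)^{1/2},\qquad T=I+HN.$$

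The matrix $N$ does not depend on the basis. It is smooth, positive semidefinite, and of rank $m$. Since $NHN=-2N$, we have $T^2=I$. By (5), Lemma 2.1 applies to $V_0=L+\frac12p^TNp$, with $G=G_N$.

Now, $R^d=E\oplus E'$, where $E'=\ker(Z^TH)$, and the two summands are $H$-orthogonal. Moreover, $NH=-2I$ on $E$ and $NH=0$ on $E'$. Hence, the form $TH=H(I+NH)$ is the direct sum of $-H$ on $E$ and $H$ on $E'$. This gives the nullity, the index, and (E2).

Properties (R1) and (R2) are immediate. For a quadratic $L$, we have $\tau=1$ and $\nabla V=(Tp,\,2e^w(e^w-1))$, which gives (R3). □

For the converse, we need an inertia formula.

**Lemma 3.1.** Let $H$ be nonsingular, let $N$ be positive semidefinite, and let $I+HN$ be nonsingular. Then,

$$\operatorname{ind}(H+HNH)=\operatorname{ind}H-\operatorname{ind}(I+N^{1/2}HN^{1/2}). \tag{7}$$

**Proof.** The matrix $W=I+N^{1/2}HN^{1/2}$ has the same determinant as $I+HN$. The two Schur complements of

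$$\begin{bmatrix}H&HN^{1/2}\\N^{1/2}H&-I\end{bmatrix}$$

are $H+HNH$ and $-W$. Counting its negative eigenvalues in both ways gives

$$d+\operatorname{ind}(H+HNH)=\operatorname{ind}H+d-\operatorname{ind}W.\qquad\square$$

**Theorem 3.2.** If a class has a regular penalty rule, with any number of auxiliary variables, then it has a negative field.

**Proof.** Fix $H$. The function $V_{H,c}(z,w)-L_{H,c}(z)$ of $(c,z,w)$ is nonnegative, and it vanishes on the subspace where $p=Hz+c=0$ and $w=0$. Its second-order Taylor polynomial at the origin is therefore a positive semidefinite form in $(p,w)$,

$$\tfrac12p^TN_{11}p+p^TN_{12}w+\tfrac12w^TN_{22}w. \tag{8}$$

By (R2), the blocks are continuous in $H$. By (R3), applied at $z=0$, the linear part of $\nabla V$,

$$(p,w)\mapsto\big(p+H(N_{11}p+N_{12}w),\ N_{12}^Tp+N_{22}w\big), \tag{9}$$

is injective. If $N_{22}w=0$, semidefiniteness gives $N_{12}w=0$, and so $w=0$. Thus, $N_{22}$ is positive definite, and

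$$N(H)=N_{11}-N_{12}N_{22}^{-1}N_{12}^T \tag{10}$$

is continuous and positive semidefinite. Substituting $w=-N_{22}^{-1}N_{12}^Tp$ in (9) shows that $I+HN$ is nonsingular.

It follows that $W=I+N^{1/2}HN^{1/2}$ is nonsingular on the connected set $\mathcal H$. Its index is constant, and its negative eigenspace $F(H)$ is continuous.

Take $H$ nonsingular and of index $m$. By (E2), the Hessian of $V_{H,0}$ at the origin is positive semidefinite. The same substitution for $w$ shows that $H+HNH$ is positive semidefinite. By (7), the constant index of $W$ is $m$.

Finally, for any $H\in\mathcal H$ and $0\ne v\in F(H)$,

$$(N^{1/2}v)^TH(N^{1/2}v)<-\|v\|^2.$$

Hence, $E(H)=N^{1/2}F(H)$ is a negative field. □

Thus, it is not enough that every Hessian have $m$ negative eigenvalues. The directions of negative curvature must also admit a continuous choice.

## 4. Local Minima and Multiple Eigenvalues

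In this section, we drop (R1)–(R3) and consider the condition

$$\mu_m(H)<\mu_{m+1}(H),\qquad\forall H\in\mathcal H. \tag{11}$$

No sign is imposed on either eigenvalue.

**Theorem 4.1.** A class satisfying (11) has a smooth pointwise exact rule with one auxiliary variable. A nondegenerate stationary point of $L$ gives a local minimum of this $V$ if and only if it is an $m$-saddle.

**Proof.** We work on the open set of all matrices with $\mu_m<\mu_{m+1}$. There, the spectral projector $P$ of the first $m$ eigenvalues is smooth. The subsets $\{\mu_{m+1}\le0\}$ and $\{\mu_m\ge0\}$ are disjoint and relatively closed, and together they contain all the singular matrices. Choose a smooth function $\gamma(H)$ equal to $1$ near the first subset and to $-1$ near the second.

Let $H_-^{-1}$ and $H_+^{-1}$ be the inverses of $H$ on the ranges of $P$ and $I-P$, extended by zero. Put

$$N_0=(1-\gamma)H_+^{-1}-(1+\gamma)H_-^{-1},\qquad h=L\,H^{-1}\nabla[\gamma(H(z))],\qquad K=H^{-1}(h')^T,$$

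where $h'$ is the Jacobian of $h$. Wherever an inverse fails to exist, its companion factor vanishes on a neighborhood, and we set the product equal to zero. These are then smooth functions of the jet, and

$$\gamma I+HN_0=I-2P,\qquad \nabla(\gamma L-h^Tp)=(\gamma I-HK)p.$$

At a stationary point of $L$, the Hessian of $\gamma L-h^Tp$ is $\gamma H-HKH$. Hence, $K$ is symmetric there. Define

$$N=N_0+\tfrac12(K+K^T),\qquad V_0=\gamma L-h^Tp+\tfrac12p^TNp.$$

By (5), relation (3) holds with

$$T=I-2P,\qquad G=\tfrac12H(K^T-K)+G_N,$$

and $G$ vanishes at stationary points. Apply Lemma 2.1. The eigenvalues of $TH$ are $-\mu_1,\dots,-\mu_m,\mu_{m+1},\dots,\mu_d$, which proves the theorem. □

The converse rests on two lemmas.

**Lemma 4.1.** Let $\Theta$ be a compact metric space, and let $v_\theta\in C^1(R^k)$ for $\theta\in\Theta$, with $k\ge2$. Assume that $X(\theta,\zeta)=\nabla v_\theta(\zeta)$ is continuous and vanishes only at $\zeta=0$, and that $0$ is a local minimum of every $v_\theta$. Then:

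(a) there is $r>0$ such that $v_\theta(\zeta)>v_\theta(0)$ for all $\theta$ and $0<\|\zeta\|\le r$;

(b) $X$ is homotopic to $(\theta,\zeta)\mapsto\zeta$ among maps $\Theta\times(R^k\setminus0)\to R^k\setminus0$.

**Proof.** Normalize $v_\theta(0)=0$, so that $v$ is jointly continuous. By a partition of unity, choose a locally Lipschitz field $Y$ on $\Theta\times(R^k\setminus0)$ with

$$\|Y\|=\|\zeta\|,\qquad X^TY\ge\tfrac12\|X\|\,\|\zeta\|.$$

The flow $\phi_t$ of $-Y$, with $\theta$ fixed, exists for all time. Define

$$\nu(s)=\min\{\|X(\theta,\zeta)\|:\theta\in\Theta,\ \|\zeta\|=s\},\qquad\omega(s)=\tfrac12\int_0^s\nu.$$

The function $\omega$ is strictly increasing. Along a trajectory,

$$\dot v\le-\tfrac12\nu(\|\zeta\|)\|\zeta\|\le-\Big|\frac d{dt}\omega(\|\zeta\|)\Big|. \tag{12}$$

Thus, both functions $v\pm\omega(\|\zeta\|)$ are nonincreasing. On a bounded trajectory they converge, and so $\|\zeta\|$ converges. By (12), its limit is zero.

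Fix $\theta$, and let $\mathcal A$ be the set of points whose trajectories tend to zero. On $\mathcal A$, and hence on its closure,

$$v_\theta(\zeta)\ge\omega(\|\zeta\|). \tag{13}$$

There is a ball of radius $s$ on which $v_\theta\ge0$. A trajectory starting inside it with $v+\omega(\|\zeta\|)<\omega(s)$ cannot reach its boundary. Hence, $\mathcal A$ contains a punctured neighborhood of $0$, and is therefore open.

Choose $r$, independent of $\theta$, such that $v_\theta<\omega(1)$ for $\|\zeta\|\le r$. Let $\zeta$ lie in the closure of $\mathcal A$, with $0<\|\zeta\|\le r$. Its trajectory stays in that closure, and by (13) it stays in the unit ball. Thus, $\zeta\in\mathcal A$. By connectedness, $\mathcal A$ contains the whole punctured ball of radius $r$, and (13) proves (a).

By Dini's theorem, $v_\theta(\phi_t\zeta)\to0$ uniformly for $\theta\in\Theta$ and $\|\zeta\|=r$. By (13), there is $t_0$ with $\|\phi_{t_0}\zeta\|<r$ on this set. Join $X$ to $Y$ by a segment. Continue with $(\zeta-\phi_t\zeta)/t$, $0<t\le t_0$, which is nonzero because $v$ strictly decreases. The last vector has a positive inner product with $\zeta$, and so can be joined to $\zeta$ by a segment. Since the sphere is a deformation retract of $R^k\setminus0$, (b) follows. □

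**Lemma 4.2.** See Ref. 14. Let $k\ge3$, and let $R_\theta$, $\theta\in S^1$, be a closed curve of nonsingular $k\times k$ matrices homotopic to an odd number of full turns of a plane. Then, $(\theta,\zeta)\mapsto R_\theta\zeta$ is not homotopic to $(\theta,\zeta)\mapsto\zeta$ among maps $S^1\times(R^k\setminus0)\to R^k\setminus0$.

This is the injectivity of the homomorphism $J:\pi_1(SO(k))\to\pi_{k+1}(S^k)$. The Hopf construction sends the first map to the suspended Hopf map, which is essential, and sends the second to zero.

**Theorem 4.2.** Suppose that a class contains a closed curve $H_\theta$ of nonsingular matrices of index $m$ such that:

(i) the curve is contractible within $\mathcal H$;

(ii) one circuit reverses the orientation of the negative eigenspace.

Then, the class has no exact rule, with any number of auxiliary variables.

**Proof.** Suppose that a rule exists. By adding the square of a new variable, we may assume that $k=d+q\ge3$. The map

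$$X(H,c,z,w)=\nabla V_{H,c}(z,w)$$

is continuous and vanishes exactly when $Hz+c=0$ and $w=0$. By Lemma 4.1, the map $F(\theta,\zeta)=X(H_\theta,0,z,w)$ is homotopic to $(\theta,\zeta)\mapsto\zeta$. In particular, $F(0,\cdot)$ is homotopic to the identity.

Let $H_{\theta,t}$ contract the curve to $H_0$ within $\mathcal H$. Perform the following three homotopies in succession, each for $0\le t\le1$:

$$X\big(H_\theta,\ tH_\theta z,\ (1-t)z,\ w\big),$$

$$X\big(H_{\theta,t},\ H_\theta z,\ 0,\ w\big),$$

$$X\big(H_0,\ (1-t)H_\theta z,\ tH_0^{-1}H_\theta z,\ w\big).$$

In each, the gradient of the quadratic at the indicated point equals $H_\theta z$. None of them vanishes, therefore, for $\zeta\ne0$. They lead from $F(\theta,\zeta)$ to $F(0,R_\theta\zeta)$, where

$$R_\theta=\operatorname{diag}(H_0^{-1}H_\theta,\,I).$$

It follows that $R_\theta\zeta$ is homotopic to $\zeta$.

To identify the curve $R_\theta$, deform the eigenvalues of $H_\theta$ to $\pm1$. Then $H_\theta=I-2P_\theta$, where $P_\theta$ projects onto the negative eigenspace. The fundamental group of the Grassmannian of $m$-planes is cyclic. It is generated by a half turn in the plane of one negative and one positive eigenvector. This generator reverses orientation, so by (ii) our curve is an odd multiple of it. Along the half turn, $H_0^{-1}H_\theta$ rotates that plane through twice the angle, and so makes one full turn. This contradicts Lemma 4.2. □

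**Theorem 4.3.** Let $\mathcal H$ be an open class.

(a) If $\mu_m(H^*)=\mu_{m+1}(H^*)=0$ for some $H^*\in\mathcal H$, then there is no exact rule.

(b) If $\mathcal H$ is invariant, then an exact rule exists if and only if (11) holds.

**Proof.** Let $U_\theta$, $0\le\theta\le\pi$, rotate the plane of coordinates $m$ and $m+1$. For a diagonal matrix $D$ with nondecreasing entries, the curve $U_\theta DU_\theta^T$ is closed. If $D$ is nonsingular and of index $m$, the curve satisfies (ii) of Theorem 4.2.

(a) In an ordered eigenbasis of $H^*$, take $D=H^*+\delta\operatorname{diag}(-I_m,I_{d-m})$. Since $U_\theta$ commutes with $H^*$, the curve lies in the ball of radius $\delta$ about $H^*$. For small $\delta>0$, this ball is contained in $\mathcal H$.

(b) Sufficiency is Theorem 4.1. If (11) fails, take a path in $\mathcal H$ from a nonsingular matrix of index $m$ to a matrix with $\mu_m=\mu_{m+1}$. Let $D_t$ be the diagonal matrices of the ordered eigenvalues along this path. By invariance, $U_\theta D_tU_\theta^T\in\mathcal H$, and the final curve is constant. Theorem 4.2 applies. □

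## 5. Penalty Functions with a Constant Matrix

The function (4) stays bounded as $w\to-\infty$, so a descent method may drive $w$ to infinity. We claim no global convergence for it. This section determines when the escape can be prevented.

**Lemma 5.1.** Let an open class have a confined pointwise exact rule, and let $\Psi=\min_w\Phi$. Then, $\Psi$ depends only on $(z,u,p)$, and $\Psi(z,u,0)$ does not depend on $z$. Moreover, at each $y=(z,u,p)$ with $p\neq0$, there is a vector $\psi=(\psi_z,\psi_u,\psi_p)$ such that

$$\Psi(y+\Delta y)\le\Psi(y)+\psi^T\Delta y+o(\|\Delta y\|), \tag{14}$$

and such that $\xi=\psi_p$ and $\eta=-\psi_z-\psi_up$ satisfy

$$H\xi\ne\eta,\qquad\forall H\in\mathcal H. \tag{15}$$

**Proof.** Every jet with Hessian in $\mathcal H$ is the jet of an admissible function. Indeed, cutting off the Taylor terms of degree at least three at radius $\delta$ leaves a Hessian within $O(\delta)$ of the given one.

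By (C1), $\Psi$ is locally Lipschitz. Suppose that it depends on no derivatives of order above $s$, where $2\le s\le\ell$. Take an $s$-jet with $p\ne0$ at which $\Psi$ is differentiable. For any admissible $L$ with this jet, and any minimizing $w$, we have $\nabla_wV_L=0$ and

$$\frac{\partial V_L}{\partial z_i}=a_i+\sum_{|\beta|=s}\Psi_\beta\,\partial^{\beta+e_i}L.$$

Here, $\Psi_\beta$ is the partial derivative of $\Psi$ with respect to $\partial^\beta L$, and $a_i$ depends only on the $s$-jet.

If some $\Psi_\beta\ne0$, the sums define a linear map from the derivatives of order $s+1$ onto $R^d$. Otherwise, a nonzero vector $v$ orthogonal to the range would give the impossible polynomial identity

$$\Big(\sum_iv_it_i\Big)\Big(\sum_\beta\Psi_\beta t^\beta\Big)=0.$$

We could then choose these derivatives so that $\nabla V_L=0$, contrary to (E1). Hence, all $\Psi_\beta$ vanish almost everywhere, and $\Psi$ does not depend on the derivatives of order $s$. For $s=2$, this uses the connectedness of $\mathcal H$. The first assertion follows by descending induction.

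Now, fix any $y$. Let $\psi$ be a limit of gradients of $\Psi$ at points of differentiability tending to $y$. Fix $H\in\mathcal H$, and set the higher derivatives equal to zero. At those points and at a minimizing $w$, the differentials of $\Phi$ and $\Psi$ agree. By (C1), we can pass to a subsequence and obtain a minimizer $w$ at $y$ for which the differential of $\Phi$ is $\psi$, with all its other components zero. This gives (14).

For the quadratic $L$ with this jet, we obtain

$$\nabla V_L(z,w)=(H\xi-\eta,\,0).$$

If $p\ne0$, (E1) gives (15). If $p=0$, then $w=0$ by (C2), and so $H\xi=\eta$ for all $H$ in an open set. Thus, $\xi=\eta=0$, and $\Phi_z=0$ wherever $p=0$ and $w=0$. Hence, $\Psi(z,u,0)$ does not depend on $z$. □

**Theorem 5.1.** An open class has a confined pointwise regular penalty rule if and only if (1) is an exact rule for some constant matrix $M$.

**Proof.** If (1) is exact and $N=2M^TM$, then $\nabla V=(I+HN)p$. By (E1), $I+HN$ is nonsingular, so the rule is regular.

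Conversely, let $N(H)$ be the matrix (10) of the given rule. By (C1) and (C2), the minimizers of $V_{H,c}(0,\cdot)$ tend to zero with $c$. Since $N_{22}$ is positive definite, (8) gives

$$\Psi(0,0,c)=\min_wV_{H,c}(0,w)=\tfrac12c^TN(H)c+o(\|c\|^2).$$

By Lemma 5.1, $N$ does not depend on $H$. The proof of Theorem 3.2 shows that $I+HN$ is nonsingular on $\mathcal H$. It also shows that $(I+HN)H$ is positive semidefinite, and hence positive definite, at the $m$-saddles. Take $M=(N/2)^{1/2}$. □

For invariant classes, no regularity is needed.

**Theorem 5.2.** An open invariant class has a confined pointwise exact rule if and only if there is a number $\mu$ such that

$$\mu_m(H)<\mu<\mu_{m+1}(H),\qquad\forall H\in\mathcal H. \tag{16}$$

In that case, an exact rule is

$$V=\tfrac12\|\nabla L\|^2-\mu L. \tag{17}$$

**Proof.** The gradient of (17) is $(H-\mu I)p$, and its Hessian at a stationary point is $(H-\mu I)H$. Thus, (16) is sufficient. Suppose now that a confined rule exists but no $\mu$ satisfies (16).

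(a) Let $(\xi,\eta)$ be one of the pairs in (15), and put

$$Q(H)=(\eta-\mu_m\xi)^T(\eta-\mu_{m+1}\xi).$$

We show that $Q>0$ on $\mathcal H$. By Theorem 4.3, $\mu_m<\mu_{m+1}$. If $Q(H)=0$, the vectors

$$\xi_-=\frac{\mu_{m+1}\xi-\eta}{\mu_{m+1}-\mu_m},\qquad\xi_+=\frac{\eta-\mu_m\xi}{\mu_{m+1}-\mu_m}$$

are orthogonal, with $\xi=\xi_-+\xi_+$ and $\eta=\mu_m\xi_-+\mu_{m+1}\xi_+$. Some matrix $UHU^T$ then maps $\xi$ to $\eta$, contrary to (15). Thus, $Q$ has constant sign on $\mathcal H$. If $Q<0$, then $\xi\ne0$, and $\mu=\eta^T\xi/\|\xi\|^2$ satisfies (16), because

$$Q=\|\eta-\mu\xi\|^2+(\mu-\mu_m)(\mu-\mu_{m+1})\|\xi\|^2.$$

Hence, $Q>0$.

Fix a nonsingular $H_0\in\mathcal H$ of index $m$, and write

$$\mu_-=\mu_m(H_0),\quad\mu_+=\mu_{m+1}(H_0),\quad\mu_\pm=\bar\mu\pm\rho,\quad\kappa=\rho-|\bar\mu|>0.$$

The inequality $Q(H_0)>0$ reads

$$\|\eta-\bar\mu\xi\|>\rho\|\xi\|. \tag{18}$$

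(b) For $0<\delta<r$, consider the compact set

$$\mathcal C=\{(z,u,p):\ \delta\le\|p\|\le r,\ \ \kappa\|z\|\le\|p\|,\ \ 2\mu_\pm u\le\|p\|^2\}.$$

We show that, for small $r$, we have $\Psi>\Psi(0,0,0)$ on the part of $\mathcal C$ where $\|p\|=r$.

At such a point, $2u/\|p\|^2$ lies between $1/\mu_-$ and $1/\mu_+$. Hence, there is $H=UH_0U^T$ such that $p$ lies in the plane of its $m$th and $(m+1)$th eigenvectors and $p^TH^{-1}p=2u$. Put $\bar z=z-H^{-1}p$, so that $\|z-\bar z\|\le r/\kappa$ and $\|\bar z\|\le2r/\kappa$. The quadratic

$$L(z')=\tfrac12(z'-\bar z)^TH(z'-\bar z)$$

has value $u$ and gradient $p$ at $z$.

Apply Lemma 4.1(a) to the functions $V_L$, centered at $(\bar z,0)$, as $U$ ranges over the orthogonal group and $\|\bar z\|\le1$. By (C1), (C2), and compactness, the minimizers of $V_L(z,\cdot)$ tend to zero uniformly with $r$. For small $r$, therefore,

$$\Psi(z,u,p)>V_L(\bar z,0)=\Psi(\bar z,0,0)=\Psi(0,0,0).$$

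Fix such an $r$. The set $\mathcal C$ contains $(0,0,\delta e_1)$. Hence, for small $\delta$, the minimum of $\Psi$ on $\mathcal C$ is attained at a point with $\|p\|<r$.

(c) At that point, take the pair $(\xi,\eta)$ of Lemma 5.1. Choose $\rho'>\rho$ for which (18) still holds, and let $v$ be the unit vector in the direction of $\eta-\bar\mu\xi$. Move in the direction

$$\dot z=v,\qquad\dot u=p^Tv,\qquad\dot p=\bar\mu v+\rho'p/\|p\|.$$

The derivative of $\|p\|$ exceeds $\kappa$, while $\kappa\|z\|$ grows at rate at most $\kappa$. Also,

$$\frac d{dt}\big(\tfrac12\|p\|^2-\mu_\pm u\big)=\mp\rho\,p^Tv+\rho'\|p\|>0.$$

Thus, short steps remain in $\mathcal C$. However, the linear term of (14) in this direction is at most

$$-\|\eta-\bar\mu\xi\|+\rho'\|\xi\|<0.$$

This contradicts minimality. □

For $\mu<0$, (17) is a positive multiple of (1) with a scalar matrix $M$.

Open invariant classes are therefore of three kinds. Under (16), the elementary function (17) is exact. Under (11) without (16), exact formulas exist, but none is confined; an example is $\{\mu_1<\mu_2\}$ with $d=2$, $m=1$. If (11) fails, there is no exact rule at all.

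## 6. Examples

In the first two examples, $z=(x,\lambda)\in R^n\times R^m$ and

$$H=\begin{bmatrix}A&B\\B^T&C\end{bmatrix}.$$

**Example 6.1.** *Equality Constraints.* Here, $C=0$ and $B=\nabla g$. Let the class be closed under $A\mapsto A+tI$, $t\ge0$. A regular penalty rule exists if and only if $B$ has rank $m$ throughout the class.

If the rank is $m$, a negative field is

$$E(H)=\{(-By/(1+\|A\|),\,y):y\in R^m\}.$$

If the rank is smaller, then for large $t$ the index of $H$ equals $\operatorname{rank}B<m$, and no negative field exists. The role of linear independence is thus to supply a negative field.

**Example 6.2.** *Coupled Minimax Problems.* Let $n>m$, $a>0$, $b>0$, $\sigma\ge0$. Consider the open class

$$\|A\|<a,\qquad\|C\|<b,\qquad\sigma_{\min}(B)>\sigma.$$

No convexity or concavity is assumed. An exact rule exists if and only if

$$\sigma^2\ge ab. \tag{19}$$

Under (19), the form $H$ at the vector $(-By/a,y)$, $y\ne0$, is less than

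$$b\|y\|^2-\|By\|^2/a<0.$$

Theorem 3.1 then gives a regular penalty rule.

If (19) fails, choose $s>\sigma$ and $0<t<b$ with $s^2<at$. Take

$$B=s[I_m\ \ 0]^T,\qquad C=\operatorname{diag}(t,0,\dots,0),\qquad A=\operatorname{diag}\big(s^2/t,\ 0_{m\times m},\ (a/2)I_{n-m-1}\big).$$

This matrix $H$ has $m-1$ negative and two zero eigenvalues, so Theorem 4.3(a) applies.

For comparison, by (7), the function (2) is exact if and only if $H+\operatorname{diag}(I/(2\alpha),\,\epsilon I/2)$ is nonsingular and of index $m$ throughout the class. This is equivalent to

$$2\alpha a\le1,\qquad\big(a+1/(2\alpha)\big)(b+\epsilon/2)\le\sigma^2. \tag{20}$$

Sufficiency follows from the Schur complement. Necessity follows by taking $A$, $C$, and $B^TB$ to be multiples of the identity. Positive parameters satisfying (20) exist exactly when $\sigma^2>2ab$. As $b\to0$, the second inequality becomes $\epsilon/\alpha\le4\sigma^2/(1+2\alpha a)$, a bound on the ratio studied in Ref. 2.

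**Example 6.3.** *Two-Sided Hessian Bounds.* Let the class consist of the matrices with $\underline H\prec H\prec\overline H$. An exact rule exists if and only if

$$\mu_m(\overline H)\le0\qquad\text{or}\qquad\mu_{m+1}(\underline H)\ge0.$$

In the first case, there is a constant negative field. In the second, Theorem 3.1 applies to $-L$, with $d-m$ in place of $m$.

If both conditions fail, use a congruence to make $\overline H-\underline H=I$ and $\underline H$ diagonal with nondecreasing entries. Between the bounds lies a diagonal matrix with $m-1$ negative entries, two zero entries, and the rest positive. Congruence preserves these numbers, so Theorem 4.3(a) applies.

**Example 6.4.** *Prescribed Spectrum.* Let $\Sigma\subset R$ be open. Let the class be a connected component of the set of matrices with spectrum in $\Sigma$; it is open and invariant. If $\mu_m$ and $\mu_{m+1}$ lie in the same component of $\Sigma$, they can be moved together, and there is no exact rule. Otherwise, a point outside $\Sigma$ satisfies (16). For these classes, (17) is exact for a suitable $\mu$ whenever any exact rule exists.

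For a general class, Theorem 3.2 uses all of (R1)–(R3). We have not characterized the noninvariant classes that admit an exact rule without these conditions. For them, Theorem 4.2 gives a necessary condition, and Theorems 3.1 and 4.1 give sufficient ones.
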